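# HOW MANY ONE-INCLUSION EDGES SURVIVE AN INJECTIVE BINARY ENCODING?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubinstein, Bartlett and Rubinstein [11] bound one-inclusion hypergraph density over $2^k$ labels by writing each label as a bit string, at the price of a factor $(2^k-1)/k$ in the edge count. We show that this factor is optimal among all injective maps of the class into binary cubes of any dimension, even for classes of large girth whose hyperedges all have two vertices. We then let the number of labels grow, and construct one-inclusion graphs of density at least $d$, over $\mathrm{poly}(d)$ labels, in which every subgraph that embeds in a binary cube has density below an absolute constant. Over unrestricted finite alphabets, and with two-vertex hyperedges, the number of edges per vertex that an injective binary encoding can always preserve tends to exactly 2 as the minimum degree grows.

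## 1. Edge-Preservation Bound & Density Bound for Arbitrary Encodings

In this note we ask how much of a multiclass one-inclusion graph can be realized inside a binary cube. The question comes from the reduction in [11, Lemma 4]. Background on one-inclusion prediction can be found in [12].

Write $Y_q=\{0,\ldots,q-1\}$. Two words are *adjacent*, written $x\sim y$, if they differ in exactly one coordinate. A class $C\subseteq Y_q^n$ induces a graph $G(C)$ with edge set $E(C)$. The density of a graph is its number of edges divided by its number of vertices. A *line* (respectively *plane*) of $Y_q^n$ is obtained by fixing all coordinates but one (respectively two).

**Definition 1.** *A class $C\subseteq Y_q^n$ is* thin *if it meets every line in at most two points. For $r\ge2$, an* $r$-encoding *of a class $C$ is any injective map $F:C\to Y_r^N$, where $N$ is arbitrary. It* preserves *the edge $xy\in E(C)$ if $F(x)\sim F(y)$. The preserved edges form a graph $G_F(C)$ on the vertex set $C$.*

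Thin classes are those with $G(C)$ triangle-free. For them $G(C)$ is the one-inclusion hypergraph, and a learner who knows all labels but one has at most two candidates left. One might therefore expect a thin class to be a binary class in disguise.

For thin classes over $2^k$ labels, the proof of [11, Lemma 4] finds a bijection $\phi:Y_{2^k}\to\{0,1\}^k$ that preserves a $k/(2^k-1)$ fraction of the edges when applied coordinate-wise. General encodings have far more freedom, since each output bit may depend on the whole concept. For instance, they can preserve any chosen spanning forest. Our first result is that this freedom gains nothing in the worst case.

Let $e_r(q)$ be the largest number of edges spanned by $q$ points of $Y_r^N$, over all $N$, and put $\rho_r(q)=e_r(q)/\binom q2$. The edge-isoperimetric inequality [7] gives $e_2(2^k)=k2^{k-1}$, so
$$\rho_2(2^k)=\frac{k}{2^k-1}.$$

**Theorem 2.** *Let $q,r\ge2$.*

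*(a) Every thin class over $q$ labels has a coordinate-wise $r$-encoding that preserves at least a $\rho_r(q)$ fraction of its edges.*

*(b) For every $\epsilon>0$ and $g\ge3$, and all sufficiently large $n$, there is a thin class $C\subseteq Y_q^n$ with $E(C)\neq\emptyset$ and no cycle of length at most $g$, such that every $r$-encoding of $C$ preserves at most a $\rho_r(q)+\epsilon$ fraction of its edges.*

Part (a) is the averaging argument of [11], and part (b) is the new statement. When the alphabet may grow with the density, no dense part of the graph need be preservable at all.

**Theorem 3.** *Let $T=10^6$. There is an absolute constant $K$ such that, for every sufficiently large integer $d$, some thin class $C$ over at most $d^K$ labels has density at least $d$ and satisfies the following for every $r$-encoding $F$ with $r\le d$.*

*(a) For every non-empty $B\subseteq C$, fewer than $T|B|$ vertices outside $B$ have three or more $G_F(C)$-neighbors in $B$.*

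*(b) Every subgraph of $G_F(C)$ has density less than $48T$.*

An encoding of a subclass extends to the whole class by appending coordinates. So (b) covers every subgraph of $G(C)$ that is isomorphic to a subgraph of a binary cube. We have not optimized the constants. The number $q$ of labels must grow polynomially, because [11, Lemma 4] and (b) together force $q/\log q=\Omega(d)$.

The final density bound of [11] has been improved by working with the multiclass class directly. Simon and Szörényi [14] bound the density by the pseudo-dimension and by the graph dimension. Pabbaraju [10], building on Hanneke *et al.* [6], bounds it by the DS dimension. Our theorems concern the reduction: they show that its dependence on $q$ cannot be removed by a better injective encoding. Injectivity matters here, since merging the labels into two random groups keeps half of the edges on average.

We know of no earlier bound of this kind for arbitrary encodings. The closest results are two other separations between binary and multiclass structure. Brukhim *et al.* [2] construct classes of arbitrarily large density and Natarajan dimension one. They exclude Boolean subcubes of dimension two from all projections, whereas Theorem 3 excludes all dense subgraphs of cubes from one graph. Davies, Hatzel and Yepremyan [3] construct graphs of large girth and chromatic number with a proper edge-coloring in which no cycle uses a color exactly once. The edge directions of a thin class form such a coloring. However, non-bipartiteness alone cannot push the preserved fraction below $1/2$.

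Both of our classes are sparse random subsets of $Y_q^n$, cleaned up by deletion as in [4]. In both proofs we first fold an arbitrary encoding into a small target graph. Theorem 3 also leads to a second exact constant.

**Corollary 4.** *Let $\epsilon>0$ and $r\ge2$.*

*(a) If $\Delta$ is sufficiently large in terms of $\epsilon$, then every thin class of minimum degree at least $\Delta$ has a binary encoding that preserves at least $(2-\epsilon)|C|$ edges.*

*(b) For every $\Delta$ there is a non-empty thin class of minimum degree at least $\Delta$, over some finite alphabet, all of whose $r$-encodings preserve at most $(2+\epsilon)|C|$ edges.*

### 1.1. Proof of Edge-Preservation Bound

We replace an encoding by a map into a fixed finite set that has few collisions (Lemma 5). We then show that such a map does little better on a random class than on all of $Y_q^n$ (Lemma 6), where it can be analyzed one line at a time.

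The first lemma is the usual hashing of coordinates from Hamming-distance sketches; see for example [5].

**Lemma 5.** *Let $\mathcal R$ be $\mathbb Z_r$ or a finite field with at least $r$ elements, and regard $Y_r$ as a subset of $\mathcal R$. Let $M\ge2$, and let $v_1,\ldots,v_M\in\mathcal R^t$ be pairwise linearly independent. Let $\Gamma$ be the graph on $\mathcal R^t$ that joins two vectors when their difference is a non-zero multiple of some $v_j$. For every $r$-encoding $F$ of a class $C$ there is a random map $f:C\to\mathcal R^t$ that always sends preserved edges to edges of $\Gamma$, and that satisfies $\Pr[f(x)=f(y)]\le1/M$ for all $x\ne y$.*

*Proof.* Choose $\pi:[N]\to[M]$ uniformly at random and put $f(x)=\sum_iF(x)_i\,v_{\pi(i)}$. The first property is immediate. If $x\ne y$, then $F(x)_i\ne F(y)_i$ for some $i$. Once the other values of $\pi$ are fixed, at most one value of $\pi(i)$ gives $f(x)=f(y)$. □

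A set is *$p$-random* if it contains each point independently with probability $p$. Up to the form of the error term, the next lemma is a case of the subsampling theorem of Barak *et al.* [1]. For Hamming graphs there is a short direct proof.

**Lemma 6.** *Let $\Sigma$ be a finite set and let $\gamma:\Sigma^2\to[-1,1]$ be symmetric. Suppose that $\sum_{xy\in E(Y_q^n)}\gamma(h(x),h(y))\le0$ for every $h:Y_q^n\to\Sigma$. If $R\subseteq Y_q^n$ is $p$-random, then*
$$\mathbb E\max_{h:R\to\Sigma}\ \sum_{xy\in E(R)}\gamma(h(x),h(y))\ \le\ 2q|\Sigma|\,pq^n\sqrt{pn}.$$

*Proof.* For non-negative weights $u$ on $Y_q^n$, let
$$\Phi(u)=\max_h\sum_{xy\in E(Y_q^n)}u_xu_y\,\gamma(h(x),h(y)).$$
We must bound $\mathbb E\,\Phi(\mathbf 1_R)$, and we know that $\Phi(p,\ldots,p)\le0$.

Partition $Y_q^n$ into $q$ blocks according to $\sum_ix_i\bmod q$. A block spans no edge, and every point outside it has exactly $n$ neighbors in it. Starting from $u=\mathbf 1_R$, replace the weights by $p$ one block at a time. It suffices to show that each replacement lowers $\mathbb E\,\Phi$ by at most $2|\Sigma|pq^n\sqrt{pn}$.

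Let $V$ be the current block, and condition on the weights outside $V$. For $h:Y_q^n\setminus V\to\Sigma$ and $x\in V$, put
$$a_\sigma(x,h)=\sum_{y\sim x}u_y\,\gamma(\sigma,h(y)),\qquad a(x,h)=\max_{\sigma\in\Sigma}a_\sigma(x,h).$$
Then $\Phi(u)=\max_h\left[c(h)+\sum_{x\in V}u_xa(x,h)\right]$, where $c(h)$ is the contribution of the edges that miss $V$. With independent uniform signs $\xi_x$, the expected decrease is therefore at most
$$\begin{aligned}
\mathbb E\max_h\sum_{x\in V}(u_x-p)\,a(x,h)
&\le 2\,\mathbb E\max_h\sum_{x\in V}\xi_xu_x\,a(x,h)\\
&\le 2\sum_{\sigma\in\Sigma}\mathbb E\max_h\sum_{x\in V}\xi_xu_x\,a_\sigma(x,h)\\
&\le 2|\Sigma|\sum_{y\notin V}u_y\,\mathbb E\Big|\sum_{x\in V,\ x\sim y}\xi_xu_x\Big|\\
&\le 2|\Sigma|\sqrt{pn}\sum_{y\notin V}u_y .
\end{aligned}$$
The first step is symmetrization. The second follows by induction on $|\Sigma|$ from $\max(a,b)=(a+b+|a-b|)/2$ and the contraction lemma [13, Lemma 26.9], which says that applying 1-Lipschitz functions to the coordinates of a set of vectors does not increase its Rademacher average. The third exchanges the sums over $x$ and $y$ and uses $|\gamma|\le1$. The last is Cauchy–Schwarz. Since each $u_y$ has mean $p$, the claim follows. □

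*Proof of Theorem 2.* Write $\rho=\rho_r(q)$ and $Q=\binom q2$. For (a), fix $q$ words that span $e_r(q)$ edges and assign them to the labels by a uniformly random bijection. Each edge of the class is preserved with probability $\rho$.

For (b), assume $\epsilon\le1$. Let $M=\lceil2Q/\epsilon\rceil$ and $\Sigma=Y_r^M$, and define
$$\gamma(\sigma,\tau)=\mathbf 1[\sigma\sim\tau]-\rho-Q\,\mathbf 1[\sigma=\tau].$$
Consider any $h:Y_q^n\to\Sigma$ and the $Q$ edges of one line. If $h$ is injective on the line, their $\gamma$-values sum to at most $e_r(q)-\rho Q=0$. Otherwise they sum to at most $Q-Q=0$. The lines partition the edges, so Lemma 6 applies to $\gamma/(Q+1)$.

Let $R$ be $p$-random with $p=(\ln n)/n$. Put $W=|E(R)|$ and $Z=\max_h\sum_{xy\in E(R)}\gamma(h(x),h(y))$. With implied constants independent of $n$,
$$\mathbb EW=\frac{q-1}2\,pq^n\ln n,\qquad \mathbb EZ\le O\big(pq^n\sqrt{\ln n}\big).$$
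Let $F$ be any $r$-encoding of $R$, and suppose that it preserves $W_F$ edges. Apply Lemma 5 with the unit vectors of $\mathbb Z_r^M$. Taking $h=f$ and averaging over $f$ gives $Z\ge W_F-\rho W-QW/M$. Hence, simultaneously for all $F$,
$$W_F\le(\rho+\epsilon/2)W+Z.\tag{1.1}$$

Obtain $C$ from $R$ by deleting every vertex that lies on a cycle of length at most $g$, and let $\Lambda$ be the number of edges lost. Then $C$ is thin. A cycle of length $j$ changes each coordinate that it uses at least twice, so $Y_q^n$ has $O(q^nn^{j/2})$ such cycles. Given that one of them lies in $R$, it meets $O(\ln n)$ edges of $G(R)$ in expectation. Thus
$$\mathbb E\Lambda=O\Big(q^n\ln n\sum_{j=3}^gn^{j/2}p^j\Big)=o(pq^n).$$
For large $n$, some outcome therefore has $Z+(1+\epsilon)\Lambda<\epsilon W/2$. Every encoding $F$ of $C$ extends to $R$, so by (1.1) it preserves fewer than
$$(\rho+\epsilon)W-(1+\epsilon)\Lambda\ \le\ (\rho+\epsilon)(W-\Lambda)\ =\ (\rho+\epsilon)|E(C)|$$
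edges. Because the bound is strict, it also shows that $E(C)\ne\emptyset$. □

### 1.2. Proof of Density Bound

A counterexample to Theorem 3 would contain many disjoint three-leaf stars whose leaves are attached to a much smaller set (Lemmas 7 and 8). The folded values on that small set leave few possible positions for the stars (Lemma 9), and a sparse random class rarely contains enough of them (Lemma 10). Using a small fingerprint to confine the rest of a configuration is an idea of Kleitman and Winston [8].

We use three properties of a thin class $C\subseteq Y_q^n$. The edges at a vertex lie on different lines. A plane contains at most $2q$ points of $C$. Two distinct vertices have at most two common neighbors in $C$.

For positive integers $a$ and $L$, an *$(a,L)$-pair* in a graph consists of disjoint vertex sets $A\neq\emptyset$ and $B$ such that $|A|\ge L|B|$ and every vertex of $A$ has at least $a$ neighbors in $B$. Theorem 3(a) says that $G_F(C)$ has no $(3,T)$-pair.

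**Lemma 7.** *(a) Every graph of density at least $16aL$ has an $(a,L)$-pair.*

*(b) Every $(a,L)$-pair $(A,B)$ contains an $(a,L)$-pair $(A',B')$, with $A'\subseteq A$ and $B'\subseteq B$, in which the vertices of $B'$ can be assigned pairwise disjoint sets of $L$ neighbors in $A'$.*

*Proof.* (a) Pass to a subgraph of minimum degree at least $16aL$. Let $B$ be a $1/(4L)$-random set of its vertices, and let $A$ consist of the vertices outside $B$ with at least $a$ neighbors in $B$. Among $16aL$ fixed neighbors of a vertex, the number in $B$ has mean $4a$ and variance at most $4a$. By Chebyshev's inequality, each vertex lies in $A$ with probability at least $\frac34\cdot\frac59>\frac14$. So $\mathbb E(|A|-L|B|)>0$.

(b) Choose a contained $(a,L)$-pair $(A',B')$ with $|B'|$ smallest. Suppose that some $B''\subseteq B'$ had fewer than $L|B''|$ neighbors in $A'$. Deleting $B''$ and these neighbors would leave a smaller $(a,L)$-pair. So Hall's theorem gives the assignment. □

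A *claw* is a tuple $(b;y_1,y_2,y_3)$ of points of $Y_q^n$ whose *leaves* $y_j$ are adjacent to $b$ along three different lines.

**Lemma 8.** *Let $C$ be thin, and let $(A,B)$ be a $(3,T/2)$-pair in a subgraph $H$ of $G(C)$. Then there are a non-empty $S\subseteq B$ and at least $55|S|$ vertex-disjoint claws of $H$, within $A\cup B$, such that every leaf has two $H$-neighbors in $S$. Moreover $S$ can be taken* linked*, meaning that it is connected when points at Hamming distance at most 4 are joined.*

*Proof.* By Lemma 7(b), we may assume that each $b\in B$ has its own $T/2$ neighbors in $A$. For each such neighbor $y$, choose a pair of neighbors of $y$ in $B\setminus\{b\}$. For fixed $b$, a vertex lies in at most two of these pairs, because it has at most two common neighbors with $b$. So at least $T/6$ of the pairs are pairwise disjoint. From them form three groups of $50{,}000$ pairs.

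Start with a $1/60$-random subset of $B$. For every group with no pair inside this subset, add one of the group's pairs. A group needs this repair with probability at most $(1-60^{-2})^{50000}<e^{-13}$. The resulting set $S_0$ has expected size at most $(1/60+6e^{-13})|B|<|B|/55$. Fix an outcome with $|S_0|\le|B|/55$.

For each $b$, select from each of its three groups a pair inside $S_0$, together with the corresponding leaf. This gives $|B|$ disjoint claws. The three pairs selected for $b$ lie within distance 2 of $b$, and hence in a single linked component of $S_0$. Some component $S$ therefore serves at least $55|S|$ claws. □

From now on $n\ge2$, and
$$m=n^\kappa,\qquad q=m^6,$$
where $\kappa\ge2$ is a large absolute integer. We write $\alpha\lesssim\beta$ if $\alpha\le n^c\beta$ for an absolute constant $c$ *that does not depend on $\kappa$*.

We next fix the target graph for Lemma 5. Take a field $\mathbb F$ with $n\le|\mathbb F|\le2n$, let $M=8n^2q$, and let $t$ be least with $|\mathbb F|^t>(|\mathbb F|M)^3$. Greedily choose $v_1,\ldots,v_M\in\mathbb F^t$ so that any four are linearly independent. Let $\Gamma$ be the resulting graph. Then
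$$|V(\Gamma)|\lesssim q^3,\quad\text{and two distinct vertices of }\Gamma\text{ have at most }2n\text{ common neighbors}.\tag{1.2}$$
To see the second claim, note that a common neighbor gives an expression of the difference of the two vertices as $\alpha v_i+\beta v_j$ with $\alpha,\beta\ne0$. If one expression has $i\ne j$, it is the only one up to order. Otherwise all expressions use the same single index, and there are at most $|\mathbb F|$ of them.

A *seed* is a non-empty thin set $S\subseteq Y_q^n$ together with a map $f:S\to V(\Gamma)$ that is injective on each plane. We use the following terms relative to a seed.

- A pair $(x,w)\in Y_q^n\times V(\Gamma)$ is *supported* if $x$ is adjacent, along two different lines, to points $s,s'\in S$ such that $f(s)$ and $f(s')$ are both adjacent to $w$.
- A *valuation* of a claw $(b;y_1,y_2,y_3)$ is a vertex $z$ of $\Gamma$ with three distinct neighbors $w_1,w_2,w_3$ such that every $(y_j,w_j)$ is supported.
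- Let $X$ be a set of pairs $(\Pi,w)$, with $\Pi$ a plane and $w\in V(\Gamma)$. It *excludes* $(x,w)$ if $(\Pi,w)\in X$ for some $\Pi\ni x$. A valuation *avoids* $X$ if none of $(b,z)$ and the $(y_j,w_j)$ is excluded.

Up to powers of $n$, the trivial bound on the number of claws with a leaf adjacent to $S$ is $|S|q^4$. The next lemma saves a factor $m$.

**Lemma 9.** *For every seed $(S,f)$ there is a set $X$ with $|X|\lesssim|S|/m$ such that the family $\mathcal K$ of claws having a valuation that avoids $X$ satisfies $|\mathcal K|\lesssim|S|q^4/m$.*

*Proof.* A point has at most $2n$ neighbors in $S$. Two of them on different lines share a plane, and so have different $f$-values. By (1.2), each point occurs in $\lesssim1$ supported pairs. In total there are $\lesssim|S|q$ supported pairs.

*Step 1: few points of a line share a value.* Let $X_1$ consist of the pairs $(\Pi,w)$ such that $w$ is adjacent to $f(s)$ for at least $m^4$ points $s\in S\cap\Pi$. For a fixed plane $\Pi$, count the triples $(s,s',w)$ with $s\neq s'$ in $S\cap\Pi$ and $w$ adjacent to both $f(s)$ and $f(s')$. By (1.2) there are at most $2n|S\cap\Pi|^2\le4nq|S\cap\Pi|$. Each $(\Pi,w)\in X_1$ accounts for at least $m^8/2$ triples. A point lies in fewer than $n^2$ planes, so
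$$|X_1|\lesssim|S|q/m^8=|S|/m^2.$$

Let $P$ be the set of supported pairs not excluded by $X_1$. For a line $\ell$, let $P_\ell=\{(x,w)\in P:x\in\ell\}$. We claim that
$$\text{each }w\text{ occurs in at most }nm^4\text{ members of }P_\ell.\tag{1.3}$$
Indeed, if $(x,w)\in P_\ell$, then $x$ has a neighbor $s\in S\setminus\ell$ with $f(s)$ adjacent to $w$. The point $s$ determines $x$, which is its only neighbor on $\ell$. Also $s$ lies in a plane $\Pi\supset\ell$, and $(\Pi,w)\notin X_1$ because $x\in\Pi$. There are fewer than $n$ such planes, and each offers fewer than $m^4$ choices of $s$. This proves (1.3).

*Step 2: few values are popular on a line.* Call $(\ell,z)$ *popular* if $z$ is adjacent to $w$ for at least $m^5$ members $(x,w)$ of $P_\ell$. Since $m\ge2n$, (1.3) shows that these members form at least $m^{10}/2$ ordered couples with different values of $w$. By (1.2), each such couple arises for at most $2n$ vertices $z$. We have $|P_\ell|\lesssim q$ and $\sum_\ell|P_\ell|=n|P|\lesssim|S|q$. Hence the number of popular pairs is
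$$\lesssim\ m^{-10}\sum_\ell|P_\ell|^2\ \lesssim\ |S|q^2/m^{10}\ =\ |S|m^2.\tag{1.4}$$
Let $X_2$ consist of the pairs $(\Pi,z)$ such that $(\ell,z)$ is popular for at least $m^3$ lines $\ell\subset\Pi$. A line lies in fewer than $n$ planes, so $|X_2|\lesssim|S|/m$. Put $X=X_1\cup X_2$.

*Step 3: counting claws.* Consider a claw with a valuation that avoids $X$. Let $\ell_j$ be the line through $b$ and $y_j$, so that $(y_j,w_j)\in P_{\ell_j}$.

Suppose first that some $(\ell_j,z)$ is not popular. At the cost of a factor 3, take $j=3$. There are $\lesssim|S|q$ choices of $(y_1,w_1)$, then at most $nq$ choices of $b$, and then $\lesssim q$ choices of $(y_2,w_2)$. Since $w_1\ne w_2$, there are at most $2n$ choices of $z$. Finally there are at most $n$ choices of $\ell_3$ and fewer than $m^5$ choices of $y_3$. This gives $\lesssim|S|q^3m^5$ claws.

Suppose instead that all three pairs $(\ell_j,z)$ are popular. By (1.4) there are $\lesssim|S|m^2$ choices of $(\ell_1,z)$, and there are fewer than $n$ choices of the plane $\Pi$ containing $\ell_1$ and $\ell_2$. Since $b\in\Pi$, we have $(\Pi,z)\notin X_2$, which leaves fewer than $m^3$ choices of $\ell_2$. The two lines determine $b$, and the leaves can be chosen in at most $(nq)^3$ ways. Again this gives $\lesssim|S|q^3m^5$ claws.

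As $q^3m^5=q^4/m$, the lemma follows. □

Fix such sets $X$ and $\mathcal K$ for every seed. Call a linked seed *bad* for a set $R\subseteq Y_q^n$ if $R$ contains $50|S|$ vertex-disjoint claws from its family $\mathcal K$.

**Lemma 10.** *If $\kappa$ is a sufficiently large absolute constant, then every seed has $|X|\le|S|$. Moreover, if $R$ is $p$-random with $p\le1/q$, then each point of $Y_q^n$ belongs to a bad seed with probability at most $q^{-4}$.*

*Proof.* The first claim follows from Lemma 9. Below, $c$ is an absolute constant independent of $\kappa$.

There are at most $4^{\nu-1}$ ordered rooted trees on $\nu$ vertices, and a Hamming ball of radius 4 has at most $(nq)^4$ points. So a given point lies in at most $(4n^4q^4)^{\nu-1}$ linked sets of size $\nu$. By (1.2), it lies in at most
$$q^{-4}(n^cq^7)^\nu=q^{-4}(n^cm^{42})^\nu$$
linked seeds of that size. By Lemma 9, each of these seeds is bad with probability at most
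$$\binom{|\mathcal K|}{50\nu}p^{200\nu}\le\left(\frac{e|\mathcal K|p^4}{50\nu}\right)^{50\nu}\le\left(\frac{n^c}m\right)^{50\nu}.$$
The union bound gives $q^{-4}\sum_{\nu\ge1}(n^{51c}m^{-8})^\nu$. This is at most $q^{-4}$ once $8\kappa\ge51c+1$. □

*Proof of Theorem 3.* Fix $\kappa$ as in Lemma 10 and let $n=d^3$, so that $q=d^{18\kappa}$. Let $R$ be $p$-random with $p=8d/(n(q-1))$. For large $d$ we have $qp\le16/d^2\le1$. Delete from $R$ every point on a line that contains three or more points of $R$, leaving a thin class $R_0$. Then delete from $R_0$ every point that belongs to a seed that is bad for $R$. Call the result $C$.

We first check the density. We have $\mathbb E|R|=pq^n$ and $\mathbb E|E(R)|=4d\,pq^n$. Given that an edge lies in $R$, the first deletion removes it with probability at most $qp+2n(qp)^2=O(1/d)$. Degrees in $R_0$ are at most $n$, so by Lemma 10 the second deletion removes at most $nq^{n-4}\le pq^n$ edges in expectation. Hence $\mathbb E(|E(C)|-d|R|)>0$ for large $d$. Fix an outcome in which $C$ has density at least $d$.

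Let $F$ be an $r$-encoding of $C$ with $r\le d$. Suppose that $G_F(C)$ has a $(3,T)$-pair, and select three neighbors in $B$ for each vertex of $A$. Let $f:C\to V(\Gamma)$ be the random map of Lemma 5. Call $x\in C$ *spoiled* if $f(x)=f(x')$ for another point $x'\in C$ that shares a plane with $x$. This has probability at most $\binom n2\cdot2q/M\le1/8$.

Remove all spoiled vertices from $A$ and $B$, and also remove each vertex of $A$ with a spoiled selected neighbor. For some $f$, at least half of $A$ remains. We thus obtain a $(3,T/2)$-pair, again written $(A,B)$, such that $f$ is injective on the part of $A\cup B$ in each plane.

Lemma 8, applied with $H=G_F(C)$, gives a linked set $S\subseteq B$ and $55|S|$ disjoint claws. Then $(S,f|_S)$ is a seed. The values of $f$ form a valuation of each claw: preserved edges go to edges of $\Gamma$, and any two leaves have different values because they share a plane.

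By injectivity on planes, each member of $X$ excludes $(x,f(x))$ for at most one $x\in A\cup B$. The claws are disjoint and $|X|\le|S|$, so at least $54|S|$ of them belong to $\mathcal K$. The seed is therefore bad for $R$. This is impossible, since $S\subseteq C$ and all points of bad seeds were deleted. This proves (a), and (b) follows from Lemma 7(a). □

*Proof of Corollary 4.* Assume $\epsilon\le1$. For (a), let $B\subseteq C$ be $\epsilon/4$-random, and let $A$ consist of the vertices outside $B$ with at least three neighbors in $B$. For large $\Delta$, some outcome has $|A|\ge(1-\epsilon/2)|C|$. Each $y\in A$ has at least three pairs of neighbors in $B$, and each pair arises for at most two vertices $y$. By Hall's theorem, the vertices of $A$ can be assigned distinct pairs. Encode $y\in A$ by the indicator vector of its pair in $\{0,1\}^C$, and encode every other $x$ by the indicator vector of $\{x\}$. This map is injective and preserves at least $2|A|\ge(2-\epsilon)|C|$ edges.

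For (b), assume that $\Delta$ is a positive integer, and choose an integer $L\ge\max\{\Delta,\,48T(T+1)/\epsilon\}$. Take a class $C_0$ from Theorem 3 with $d\ge r$ large. Its graph is triangle-free and has an induced subgraph of minimum degree at least $d$. Kwan *et al.* [9] prove that a triangle-free graph of minimum degree at least $d$ has an induced bipartite subgraph of minimum degree $\Omega(\log d/\log\log d)$. For large $d$, Lemma 7(a) gives a $(\Delta,L)$-pair in this bipartite subgraph.

Split the pair according to the side on which its $A$-vertices lie. One of the two parts is a $(\Delta,L)$-pair with $A$ and $B$ on opposite sides. By Lemma 7(b), we may further assume that every vertex of $B$ has at least $L$ neighbors in $A$. Then $C=A\cup B$ is thin, has minimum degree at least $\Delta$, and has edges only between $A$ and $B$.

Take any $r$-encoding of $C$ and extend it to $C_0$. Let $A_3\subseteq A$ consist of the vertices with at least three preserved edges to $B$. Theorem 3(a) gives $|A_3|<T|B|$. By Theorem 3(b), the number of preserved edges of $G(C)$ is at most
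$$2|A|+48T(|A_3|+|B|)\ \le\ 2|A|+48T(T+1)|B|\ \le\ (2+\epsilon)|C|.\qquad\square$$
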